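\documentclass[10pt,conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\uf}{\underline{f}}
\newcommand{\uw}{\underline{w}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fm}{f_{\max}}

\begin{document}
\title{The GREET Convergence Theorem:\\
A short proof by one-sided comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the GREET scheme for network slicing, each of $V$ slices repeatedly
divides a budget among its users in response to the bids of the others.
Zheng, de Veciana and Banchs proved that simultaneous or round-robin
updates converge geometrically to a unique fixed point, provided that
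each slice's requirement at each base station is covered by its
guaranteed share and is below $1/(2V-1)$. We give a simpler proof of
this theorem, with the same hypotheses, norm and rate. When two
responses of a slice are compared in the right order, the term that
couples the base stations is nonpositive and can be dropped. The only
outside result needed is Banach's fixed point theorem. The same
inequality shows that $1/(2V-1)$ can be replaced by $1/V$, and for
$V\ge2$ uniqueness can fail at $1/V$.
\end{abstract}

\section{Introduction}

Network slicing lets several tenants run their services on one set of
base stations. GREET, introduced by Zheng, de Veciana and
Banchs~\cite{greet}, shares these base stations through bids. A slice
first bids what is needed to secure its users' minimum rates, and then
spreads the rest of its budget according to fixed priorities. What is
needed depends on the competing bids, so slices keep reacting to each
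other. The main convergence result of~\cite{greet}, its Theorem~3,
gives conditions under which this process settles at a geometric rate.

Two lines of earlier work bear on this theorem.

\noindent\underline{\emph{Contraction of the GREET update.}}
The only earlier proof we know is that of~\cite{greet}.\footnote{Theorem
numbers and comparisons refer to the arXiv version of~\cite{greet}. We
have not compared with the text of the journal version.}
It aggregates the update by base station and splits the change in each
bid into a local term and a redistribution term, which involves all
base stations. Both terms are estimated, and the resulting triple sum
is reduced to a contraction bound. Three propositions
of~\cite{BeT89} then deal with simultaneous, round-robin and
asynchronous updates.

\noindent\underline{\emph{Contraction from a conserved total.}}
Two vectors with equal totals are at an $\ell_1$ distance of twice the
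positive part of their difference. This is the device behind the
theorem of Crandall and Tartar~\cite{CT80} on order-preserving maps.
In a related spirit, Ghosh~\cite[Sec.~7]{Gho26} obtains contraction of
best responses in certain budget-constrained games by fixing the
multiplier of each budget. His applications include the slicing game
of~\cite{CBVC17}, which has no guaranteed shares.

\smallskip
\emph{Key contributions}:
The GREET update need not preserve order, but a comparison of positive
parts still applies to it. Of any two responses of a slice, one has no
more budget left to redistribute than the other. That response can give
a user more weight only if the competing bid at the user's own base
station is higher. Hence the redistribution term never has to be
estimated. With the model of Section~\ref{sec-model}, and assuming
throughout that guaranteed shares cover requirements, we obtain the
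following.
\begin{itemize}
\item We prove Theorem~3 of~\cite{greet} in full, and also its
asynchronous version, for requirements below $1/(2V-1)$. The proof sums
one inequality per user, and so bounds the user weights as well as the
bids (Section~\ref{sec-conv}).
\item We show that the same inequality gives convergence for
requirements below $1/V$, and that uniqueness can fail at this value
when $V\ge2$ (Section~\ref{sec-sharp}).
\end{itemize}
The proof is still a contraction argument. We take from~\cite{greet}
that strategy, the norm, and the slope bound on minimum bids. The few
lines that pass from contraction to the various update schedules are
standard~\cite{BeT89}, and we write them out.

\section{Share Allocation Model}\label{sec-model}

We recall the part of the framework of~\cite{greet} that determines the
updates.

\subsection{System model}

There are $V$ slices, finitely many base stations and finitely many
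users. The users of slice $v$ form the set $\cU^v$, which is
partitioned into sets $\cU^v_b$ according to the serving base station
$b$. User $u$ needs a fraction $\uf_u\ge0$ of its base station to reach
its minimum rate. Put
\[
\uf^v_b:=\sum_{u\in\cU^v_b}\uf_u,\qquad \fm:=\max_{v,b}\uf^v_b .
\]
We always take $\fm<1$. User $u$ also has a priority $\phi_u\ge0$, and
$\Phi^v:=\sum_{u\in\cU^v}\phi_u\le1$. This includes both cases that
occur in~\cite{greet}: $\Phi^v=1$, and $\Phi^v=0$ for a wholly
inelastic slice.

Slice $v$ holds guaranteed shares $s^v_b\ge0$, with
$\sum_v s^v_b\le1$, and a budget, or overall share,
$s^v\ge\sum_b s^v_b$. It chooses nonnegative weights
$\bw^v=(w_u:u\in\cU^v)$ with sum at most $s^v$. The set $\cW$ of all
such profiles $\bw$ is compact and is a product over the slices. A
profile determines the bids $\bl=(l^v_b)$ and the competing bids:
\[
l^v_b:=\sum_{u\in\cU^v_b}w_u,\qquad
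l^{-v}_b:=\sum_{v'\ne v}l^{v'}_b .
\]
Quantities derived from profiles $\tilde\bw$, $\bw^*$ or $\bw(n)$ are
marked in the same way as the profile.

\begin{assumption}[Well dimensioned shares]\label{as-dim}
For every slice $v$ and base station $b$, $\uf^v_b\le s^v_b$.
\end{assumption}

\subsection{The GREET update}

\begin{definition}[GREET response]
Under Assumption~\ref{as-dim}, slice $v$ responds to $\bw\in\cW$ by
computing, for each $u\in\cU^v_b$, the minimum weight
\begin{equation}\label{eq-min}
\uw_u:=\uf_u\min\bigg\{1,\frac{l^{-v}_b}{1-\uf^v_b}\bigg\},
\end{equation}
and then giving $u$ the weight
\begin{equation}\label{eq-G}
G_u(\bw):=\uw_u+\phi_uR^v,\qquad
R^v:=s^v-\sum_{u'\in\cU^v}\uw_{u'} .
\end{equation}
\end{definition}

This is Algorithm~1 of~\cite{greet}: its Lines~4 and~6 are the two
cases of the minimum in~\eqref{eq-min}, and its Line~10
is~\eqref{eq-G}. The other branches of that algorithm apply when
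$\uf^v_b>s^v_b$ or $R^v<0$. Assumption~\ref{as-dim} excludes both,
since $\sum_{u\in\cU^v}\uw_u\le\sum_b\uf^v_b\le s^v$.
Summing~\eqref{eq-G} gives
\begin{equation}\label{eq-total}
\sum_{u\in\cU^v}G_u(\bw)=s^v-(1-\Phi^v)R^v ,
\end{equation}
so $G=(G_u)$ maps $\cW$ into itself.

\section{Convergence Analysis}

We write $t_+:=\max\{t,0\}$ and
\[
\xi:=\frac{2(V-1)\fm}{1-\fm},\qquad
\|\bx\|:=\max_v\sum_i|x^v_i| ,
\]
where $i$ runs over the users of $v$ for weight vectors, and over the
base stations for bid vectors. Bids are sums of weights, so
\begin{equation}\label{eq-agg}
\|\bl-\tilde\bl\|\le\|\bw-\tilde\bw\| .
\end{equation}
All proofs are in the Appendix.

\subsection{Convergence of the updates}\label{sec-conv}

The following lemma is where the one-sided comparison is made.

\begin{lemma}\label{lm-main}
If Assumption~\ref{as-dim} holds and $\fm<1$, then for all
$\bw,\tilde\bw\in\cW$,
\[
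\|G(\bw)-G(\tilde\bw)\|\le\xi\,\|\bl-\tilde\bl\| .
\]
\end{lemma}

In a \emph{round}, every slice replaces its weights by its response to
the current profile. The slices do so either simultaneously or one
after another (round robin). Let $\bw(n)$ be the profile after $n$
rounds.

\begin{theorem}\label{thm-main}
Let Assumption~\ref{as-dim} hold and let $\fm<1/(2V-1)$, that is,
$\xi<1$. Then $G$ has exactly one fixed point $\bw^*\in\cW$. Under
simultaneous or round-robin updates, from any $\bw(0)\in\cW$, we have
$\bw(n)\to\bw^*$, and for all $n\ge1$,
\begin{equation}\label{eq-rate}
\|\bl(n)-\bl^*\|\le\|\bw(n)-\bw^*\|\le\xi^n\,\|\bl(0)-\bl^*\| .
\end{equation}
\end{theorem}

This contains Theorem~3 of~\cite{greet}, whose rate bound compares the
outer terms of~\eqref{eq-rate} and is trivial for $n=0$.

Slices may also act at irregular times and on stale information. In
that setting $n$ counts steps, and slice $v$ acts at the steps in a set
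$\mathcal N^v$. For $n\in\mathcal N^v$, the vector $\bw^v(n+1)$ is its
response to the weights $\bw^{v'}(\tau^v_{v'}(n))$, $v'\ne v$, where
$0\le\tau^v_{v'}(n)\le n$. At other steps $\bw^v(n+1)=\bw^v(n)$.

\begin{assumption}[Asynchronous updates]\label{as-async}
Every $\mathcal N^v$ is infinite, and every $\tau^v_{v'}(n)$ tends to
infinity as $n\to\infty$ in $\mathcal N^v$.
\end{assumption}

The next statement is Theorem~4 of~\cite{greet}.

\begin{theorem}\label{thm-async}
If Assumptions~\ref{as-dim} and~\ref{as-async} hold and
$\fm<1/(2V-1)$, then the asynchronous updates converge to $\bw^*$ from
any $\bw(0)\in\cW$.
\end{theorem}

\subsection{The sharp threshold}\label{sec-sharp}

The proof of Lemma~\ref{lm-main} bounds positive parts by positive
parts. The factor $2$ in $\xi$ comes only from converting back to
$\|\cdot\|$, and this can be done once, after the last round.

\begin{theorem}\label{thm-sharp}
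Let Assumption~\ref{as-dim} hold and let $\fm<1/V$, that is,
$\xi/2<1$. Then the conclusions of Theorem~\ref{thm-main} hold with
$2(\xi/2)^n$ in place of $\xi^n$. Under Assumption~\ref{as-async}, so
does the conclusion of Theorem~\ref{thm-async}.
\end{theorem}

To see that the threshold is sharp, take $V\ge2$, $0<f\le1/V$ and two
base stations. Give each slice the shares $s^v_1=f$, $s^v_2=0$ and
$s^v=1$, a user with $(\uf_u,\phi_u)=(f,0)$ at station~1, and a user
with $(\uf_u,\phi_u)=(0,1)$ at station~2. Then Assumption~\ref{as-dim}
holds and $\fm=f$. Suppose every slice has weights $(t,1-t)$ with
$0\le t\le1/V$. Since $(V-1)t\le1-f$, every response equals
$(\xi t/2,\,1-\xi t/2)$. If $f<1/V$, simultaneous updates therefore
shrink the error by exactly $\xi/2$ per round. If $f=1/V$, then $\xi=2$
and all these profiles are fixed points.

\section{Conclusions}

With well dimensioned shares, the convergence theorem for GREET follows
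from one local inequality, because the effect of redistributing a
slice's budget has the same sign for all its users. The inequality
gives a unique, globally attracting fixed point whenever $\fm<1/V$. For
$V\ge2$, no larger threshold on $\fm$ alone can do so.

\section*{Appendix: Proofs of the Theorems}

\subsection*{Proof of Lemma~\ref{lm-main}}

Fix a slice $v$ and put $x_u:=G_u(\bw)-G_u(\tilde\bw)$ for
$u\in\cU^v$. We must show that $\sum_u|x_u|\le\xi\|\bl-\tilde\bl\|$.
This is symmetric in $\bw$ and $\tilde\bw$, so we may assume
$R^v\le\tilde R^v$. Then for $u\in\cU^v_b$,
\[
x_u\le\uw_u-\tilde{\uw}_u
\le\frac{\uf_u}{1-\fm}\,\big(l^{-v}_b-\tilde l^{-v}_b\big)_+ ,
\]
by \eqref{eq-G}, \eqref{eq-min} and
$\min\{1,p\}-\min\{1,q\}\le(p-q)_+$. Also $\sum_ux_u\ge0$
by~\eqref{eq-total}. Summing over the users, and using
$(p+q)_+\le p_++q_+$, we get
\begin{equation}\label{eq-key}
\begin{split}
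\frac12\sum_u|x_u|&\le\sum_u(x_u)_+\\
&\le\frac{\fm}{1-\fm}\sum_{v'\ne v}\sum_b
\big(l^{v'}_b-\tilde l^{v'}_b\big)_+ .
\end{split}
\end{equation}
Each of the $V-1$ sums over $b$ is at most $\|\bl-\tilde\bl\|$.
\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm-main}}

Banach's theorem says that a self-map of a nonempty complete metric
space with Lipschitz constant below $1$ has exactly one fixed point. By
Lemma~\ref{lm-main} and~\eqref{eq-agg} it applies to $G$ on $\cW$, and
gives $\bw^*$.

Let $r:=\|\bl(n)-\bl^*\|$ and consider the next round. By
Lemma~\ref{lm-main}, a slice that responds to bids within $r$ of
$\bl^*$ obtains weights, and hence bids, within $\xi r\le r$ of its
fixed-point values. The norm is a maximum over slices, so the bids stay
within $r$ of $\bl^*$ throughout the round, under either schedule.
Once every slice has responded, $\|\bw(n+1)-\bw^*\|\le\xi r$. Induction
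and~\eqref{eq-agg} give~\eqref{eq-rate}. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm-async}}

Let $d:=\limsup_n\|\bw(n)-\bw^*\|$, which is finite as $\cW$ is
bounded, and let $\epsilon>0$. By Assumption~\ref{as-async}, from some
step on every response is computed from weights within $d+\epsilon$ of
their fixed-point values. By Lemma~\ref{lm-main} and~\eqref{eq-agg},
such a response has error at most $\xi(d+\epsilon)$. Every slice acts
again after that step, so $d\le\xi(d+\epsilon)$. Letting
$\epsilon\to0$ gives $d=0$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm-sharp}}

For weight and bid vectors, put
\[
\|\bx\|_\pm:=\max_v\,\max\Big\{\sum_i(x^v_i)_+,\ \sum_i(-x^v_i)_+\Big\}.
\]
The inner maximum equals
$\frac12\sum_i|x^v_i|+\frac12|\sum_ix^v_i|$. Hence $\|\cdot\|_\pm$ is a
norm, it satisfies~\eqref{eq-agg}, and
$\frac12\|\bx\|\le\|\bx\|_\pm\le\|\bx\|$.

Because $\sum_ux_u\ge0$, the middle term of~\eqref{eq-key} is the inner
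maximum for slice $v$ of $G(\bw)-G(\tilde\bw)$. Each sum over $b$
in~\eqref{eq-key} is at most $\|\bl-\tilde\bl\|_\pm$. Neither this norm
nor the inner maximum changes when $\bw$ and $\tilde\bw$ are exchanged,
so
\[
\|G(\bw)-G(\tilde\bw)\|_\pm\le\tfrac{\xi}{2}\,\|\bl-\tilde\bl\|_\pm .
\]
The proofs of Theorems~\ref{thm-main} and~\ref{thm-async} use only such
a bound with a factor below $1$, inequality~\eqref{eq-agg}, and the
fact that the norm is a maximum over slices. They therefore apply with
$\|\cdot\|_\pm$ and $\xi/2$ in place of $\|\cdot\|$ and $\xi$.
Converting back, for $n\ge1$ rounds,
\begin{align*}
\|\bw(n)-\bw^*\|&\le2\,\|\bw(n)-\bw^*\|_\pm\\
&\le2(\xi/2)^n\,\|\bl(0)-\bl^*\| . \tag*{$\square$}
\end{align*}

\begin{thebibliography}{9}

\bibitem{greet}
J.~Zheng, G.~de Veciana, and A.~Banchs, ``Constrained network slicing
games: Achieving service guarantees and network efficiency,''
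arXiv:2001.01402, Jan. 2020; also in \emph{Proc. WiOpt}, 2020. Journal
version: \emph{IEEE/ACM Trans. Networking}, vol.~31, no.~6,
pp.~2698--2713, Dec. 2023.

\bibitem{BeT89}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed
Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{CT80}
M.~G. Crandall and L.~Tartar, ``Some relations between nonexpansive and
order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol.~78,
no.~3, pp.~385--390, 1980.

\bibitem{Gho26}
A.~Ghosh, ``Continuous best-response dynamics in concave games,''
arXiv:2612.39751, Dec. 2026.

\bibitem{CBVC17}
P.~Caballero, A.~Banchs, G.~de Veciana, and X.~Costa-P\'erez, ``Network
slicing games: Enabling customization in multi-tenant networks,'' in
\emph{Proc. IEEE INFOCOM}, 2017.

\end{thebibliography}
\end{document}
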